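\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algpseudocode,algorithm}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bo}{\boldsymbol{o}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\title{The query cost of derandomization for monotone $k$-submodular maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A nonnegative monotone $k$-submodular function on $n$ elements can be maximized within the ratio $k/(2k-1)$ by a randomized algorithm with $\mathrm{O}(nk)$ value queries. [Oshima 2016] obtained this ratio deterministically with $\mathrm{O}(n^2k^2)$ queries. We prove that every deterministic algorithm with this ratio needs $\Omega(nk^2)$ queries, provided that $n$ is at least a sufficiently large constant times $k\log k$. The bound holds for the ratio $1/2+\gamma/k$ with any fixed $0<\gamma\le 1/4$, the constants depending on $\gamma$. For $\gamma<1/4$ we give a matching algorithm. At these ratios and in this range of $n$, the deterministic query complexity is therefore $\Theta(nk^2)$.
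\end{abstract}

\section{Introduction}
A set function $f:2^V\to\RR$ is called submodular when $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ holds for all $A,B\subseteq V$. Such a function is usually given by a value oracle, and the number of queries is a basic measure of the cost of an algorithm. Let $n=|V|$. For maximizing a nonnegative submodular function, the randomized algorithm of \cite{BFNS} attains the ratio $1/2$ with $\mathrm{O}(n)$ queries, and every larger constant needs exponentially many \cite{FMV}. Buchbinder and Feldman \cite{BF} removed the randomness at the price of $\mathrm{O}(n^2)$ queries. They asked whether the number of queries of such derandomized algorithms can be reduced.

We study this question for $k$-submodular functions, in which each chosen element receives one of $k$ labels. Write $[k]=\{1,\dots,k\}$.

\begin{definition}
For $\bx,\by\in\{0,1,\dots,k\}^V$, define $\bx\sqcap\by$ and $\bx\sqcup\by$ coordinatewise. If $\bx(e)$ and $\by(e)$ are different and both nonzero, then both vectors are $0$ at $e$. Otherwise they are $\min\{\bx(e),\by(e)\}$ and $\max\{\bx(e),\by(e)\}$, respectively. A function $f:\{0,1,\dots,k\}^V\to\RR$ is $k$-submodular if
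\[ f(\bx)+f(\by)\ge f(\bx\sqcap\by)+f(\bx\sqcup\by)\qquad\text{for all }\bx,\by. \]
It is monotone if changing a coordinate from $0$ to a label never decreases it.
\end{definition}

Throughout, $n,k\ge2$, logarithms have base $2$, and the input is a nonnegative monotone $k$-submodular function $f$. An algorithm is an $\alpha$-approximation if its output has value at least $\alpha\max f$ on every input, in expectation if it is randomized.

The deterministic greedy algorithm is a $1/2$-approximation with $\mathrm{O}(nk)$ queries \cite{WZ}. With the same number of queries, the randomized algorithm of Iwata, Tanigawa, and Yoshida \cite{ITY} attains
\[ \frac{k}{2k-1}=\frac12+\frac1{4k-2}. \]
Oshima \cite{Oshima} derandomized it with $\mathrm{O}(n^2k^2)$ queries. Improving a bound of \cite{ITY}, Chen \cite{Chen} recently proved that, for fixed $k$, every larger constant ratio needs exponentially many queries. What remains to be improved in Oshima's result is thus the number of queries. The lower bounds of \cite{ITY,Chen} apply to randomized algorithms as well, so they do not measure the cost of derandomization.

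In this paper, we show that this cost is a factor of at least $\Omega(k)$. Let $0<\gamma\le1/4$ and $n\ge(20k/\gamma)\log n$. We prove that every deterministic $(1/2+\gamma/k)$-approximation algorithm makes
\[ \Omega\!\left(\frac{\gamma^2}{\log(1/\gamma)}\,nk^2\right) \]
queries (Theorem~\ref{thm:lower}). The algorithm may be adaptive and may use unlimited computation. The case $\gamma=1/4$ covers the ratio $k/(2k-1)$. We also give a deterministic algorithm with $\mathrm{O}(nk^2)$ queries for every fixed $\gamma<1/4$, so the lower bound is tight there (Corollary~\ref{cor:tight}). In other words, a deterministic algorithm pays the factor $k$ as soon as it closes a fixed fraction of the gap between $1/2$ and $k/(2k-1)$. We know of no earlier bound of this order for the problem.

The closest earlier result is that of Jiang et al.\ \cite{Jiang}. They proved that a deterministic algorithm needs $\Omega(n^{4/3})$ queries to attain exactly $1-1/\mathrm{e}$ for monotone submodular maximization under a cardinality constraint. They choose a hidden optimum after the queries are fixed, keep it away from heavily queried regions, and fit linear functions in the other regions. Our proof has the same outline. In place of regions we use, for each element and label, the queries which give that label to that element. The linear functions then combine into a single quadratic term. Hidden labelings were used in \cite{ITY}, and a one-sided cutoff like ours appears in \cite{Chen}. Perturbations that vanish on all queries are also known from submodular minimization \cite{GPRW}. The rounding in our algorithm follows an idea of Shmoys and Tardos \cite{ST}.

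\section{Preliminary}
Let $P=V\times[k]$, and call its members pairs. We identify $\bx\in\{0,1,\dots,k\}^V$ with the set $\{(e,\bx(e))\mid\bx(e)\ne0\}\subseteq P$. It is \emph{full} if $|\bx|=n$. A monotone function has a full maximizer. For $\beta\in\RR^P$, let $\beta(\bx)=\sum_{u\in\bx}\beta(u)$. We write $(z)_+=\max\{z,0\}$.

For $v=(e,i)$ with $\bx(e)=0$, define
\[ \Delta_vf(\bx)=\Delta_{e,i}f(\bx)=f(\bx\cup\{v\})-f(\bx). \]

\begin{theorem}{\rm(\cite{WZ}, Theorem 7)}\label{thm:WZ}
A function $f$ is $k$-submodular if and only if the following hold whenever the terms are defined: $\Delta_vf(\bx)\ge\Delta_vf(\by)$ for $\bx\subseteq\by$ (orthant submodularity), and $\Delta_{e,i}f(\bx)+\Delta_{e,j}f(\bx)\ge0$ for $i\ne j$ (pairwise monotonicity).
\end{theorem}

Consequently, $f$ is monotone and $k$-submodular if
\begin{equation}\label{eq:local}
\Delta_vf(\bx)\ge0\qquad\text{and}\qquad\Delta_{v'}\Delta_vf(\bx)\le0
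\end{equation}
whenever these are defined. In the second inequality, $v$ and $v'$ belong to two different elements that have no label in $\bx$.

We use two standard facts. A set family $\cH$ shatters $A$ if every subset of $A$ has the form $H\cap A$ with $H\in\cH$.

\begin{lemma}{\rm(Sauer's lemma \cite{Sauer})}\label{lem:sauer}
Let $0<r\le N$. A family of subsets of an $N$-element set that shatters no set of size greater than $r$ has at most $\sum_{i\le r}\binom Ni\le(\mathrm{e}N/r)^r$ members.
\end{lemma}

\begin{lemma}{\rm(McDiarmid's inequality \cite{McD})}\label{lem:mcd}
Let $Z$ be a function of $n$ independent random variables that changes by at most $c$ when one variable is changed. Then $\Pr[Z\ge\EE[Z]+a]\le\exp(-2a^2/(nc^2))$ for $a>0$.
\end{lemma}

\section{Existing algorithms}
\subsection{The randomized algorithm}
The algorithm of \cite{ITY} starts with $\bs=\bzero$ and visits the elements $e^{(1)},\dots,e^{(n)}$ in turn. At $e^{(j)}$ it computes $y_i=\Delta_{e^{(j)},i}f(\bs)$ for all $i\in[k]$, and it assigns label $i$ with probability
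\begin{equation}\label{eq:p}
p_i=y_i^{k-1}\Big/\sum_{l=1}^k y_l^{k-1}.
\end{equation}
If all $y_i$ vanish, it takes $p_1=1$. The analysis in \cite{ITY} rests on the inequality
\begin{equation}\label{eq:ITY}
(1-p_l)\,y_l\le\Big(1-\frac1k\Big)\sum_{i=1}^kp_iy_i\qquad(l\in[k]),
\end{equation}
which follows by summing $y_ly_i^{k-1}\le\frac1ky_l^k+(1-\frac1k)y_i^k$ over $i\ne l$.

\subsection{Its derandomization}\label{sec:oshima}
The algorithm of \cite{Oshima} stores a distribution of partial solutions. For each element, it queries the $k$ marginal values at every vector in the support. It then imposes \eqref{eq:ITY} only in expectation, and extends the distribution by an extreme point of the resulting linear system. The support grows by at most $k$ vectors in each iteration. Hence it has size $\mathrm{O}(nk)$, and there are $\mathrm{O}(n^2k^2)$ queries.

\section{Lower bound}
We answer all queries with a function $g$ that ignores the labels. Once the queries are known, we construct a function $f$ that gives the same answers and whose maximum is almost twice as large.

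In Sections~\ref{sec:function} and \ref{sec:hidden} we assume
\begin{equation}\label{eq:assume}
0<\varepsilon\le\frac12,\qquad k\ge\frac6\varepsilon,\qquad n\ge\frac k\varepsilon\log n.
\end{equation}
In particular, $12\le k\le n$. Put
\begin{equation}\label{eq:param}
\delta=\frac{\varepsilon^2}{1000\log(1/\varepsilon)},\qquad\kappa=\frac4k,\qquad\tau=4\log n,\qquad\sigma=8\kappa\varepsilon n,
\end{equation}
and
\[ g(\bx)=(2n+\sigma)|\bx|-|\bx|^2. \]
Then $\Delta_vg(\bx)=2n+\sigma-2|\bx|-1\ge\sigma$ and $\Delta_{v'}\Delta_vg(\bx)=-2$. So $g$ is a nonnegative monotone $k$-submodular function, and $\max g=n^2+\sigma n$.

\subsection{The hard function}\label{sec:function}
Fix any $\cQ\subseteq\{0,1,\dots,k\}^V$ with $|\cQ|\le\delta nk^2$. Let $m=\lceil k/2\rceil$. For each element $e$, choose the $m$ pairs $(e,i)$ that lie in the fewest members of $\cQ$, and call them \emph{rare}. Let $R$ be the set of all rare pairs. A member of $\cQ$ contains at most one pair of each element. Hence
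\begin{equation}\label{eq:rare}
|\{\bq\in\cQ\mid u\in\bq\}|\le\frac{|\cQ|}{k-m+1}\le2\delta nk\qquad(u\in R).
\end{equation}
Given a full vector $\bo\subseteq R$, we write
\[ B=R\setminus\bo,\qquad U(\bx)=|\bx\cap\bo|,\qquad W(\bx)=|\bx\cap B|. \]
The following lemma is proved in Section~\ref{sec:hidden}.

\begin{lemma}\label{lem:hidden}
There are a full vector $\bo\subseteq R$ and vectors $\beta_u\in[-\varepsilon,1]^P$ $(u\in R)$ such that
\begin{enumerate}
\item[\rm(a)] $U(\bq)\le\kappa W(\bq)+\tau$ for every $\bq\in\cQ$;
\item[\rm(b)] $\beta_u(\bq)=0$ for every $\bq\in\cQ$ and every $u\in\bq\cap R$;
\item[\rm(c)] $\sum_{v\in\bo}(1-\beta_u(v))\le2\varepsilon n$ for every $u\in R$.
\end{enumerate}
\end{lemma}

With these vectors, define $f=g+h+b$, where
\begin{equation}\label{eq:f}
h(\bx)=\big(U(\bx)-\kappa W(\bx)-\tau\big)_+^2,\qquad
b(\bx)=2\kappa\sum_{u\in\bx\cap B}\beta_u(\bx).
\end{equation}

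The term $h$ nearly doubles the value of $\bo$, and the cutoff hides it from the queries. However, adding a pair of $B$ can decrease $h$ by about $2\kappa U(\bx)$. We could restore monotonicity by raising $\sigma$ to $2\kappa n$, but then $\max g$ would exceed $\frac k{2k-1}f(\bo)$. The term $b$ returns almost all of this decrease instead, and it too is hidden from the queries.

\begin{theorem}\label{thm:extension}
Assume \eqref{eq:assume}, and let $|\cQ|\le\delta nk^2$. Then $f$ is nonnegative, monotone, and $k$-submodular. It agrees with $g$ on $\cQ$, and
\[ \max g<\Big(\frac12+\frac{20\varepsilon}k\Big)f(\bo). \]
\end{theorem}
\begin{proof}
On $\cQ$ we have $h=0$ by (a) and $b=0$ by (b). Thus $f=g$ on $\cQ$.

We verify \eqref{eq:local}. Let $\psi(z)=(z)_+^2$. Adding a pair $v$ changes the argument $U-\kappa W-\tau$ of $\psi$ by $a_v$, where $a_v=1$ for $v\in\bo$, $a_v=-\kappa$ for $v\in B$, and $a_v=0$ for $v\notin R$. From \eqref{eq:f},
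\begin{align}
\Delta_vb(\bx)&=2\kappa\sum_{u\in\bx\cap B}\beta_u(v)+2\kappa\,\mathbf{1}[v\in B]\,\beta_v(\bx\cup\{v\}),\label{eq:db}\\
\Delta_{v'}\Delta_vb(\bx)&=2\kappa\,\mathbf{1}[v'\in B]\,\beta_{v'}(v)+2\kappa\,\mathbf{1}[v\in B]\,\beta_v(v').\label{eq:ddb}
\end{align}

First consider the second differences. The derivative $\psi'$ is nondecreasing and $2$-Lipschitz, so $\Delta_{v'}\Delta_vh(\bx)\le2(a_va_{v'})_+$. If $v,v'\in\bo$, then \eqref{eq:ddb} vanishes and $\Delta_{v'}\Delta_vf(\bx)\le-2+2=0$. Otherwise $a_va_{v'}\le\kappa^2$, and $\kappa\le1/3$ gives
\[ \Delta_{v'}\Delta_vf(\bx)\le-2+2\kappa^2+4\kappa<0. \]

Next consider the first differences. The first term of \eqref{eq:db} is at least $-2\kappa\varepsilon n$. If $v\notin B$, then $\Delta_vh(\bx)\ge0$, and so $\Delta_vf(\bx)\ge\sigma-2\kappa\varepsilon n\ge0$. Let $v\in B$. By convexity, $\psi(z-\kappa)-\psi(z)\ge-2\kappa(z)_+$. Hence $\Delta_vh(\bx)\ge-2\kappa U(\bx)$. All terms of the sum in (c) are nonnegative, so $\beta_v(\bx\cap\bo)\ge U(\bx)-2\varepsilon n$. Each of the other pairs of $\bx\cup\{v\}$ contributes at least $-\varepsilon$, and thus $\beta_v(\bx\cup\{v\})\ge U(\bx)-3\varepsilon n$. We obtain
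\[ \Delta_vf(\bx)\ge\sigma-2\kappa U(\bx)-2\kappa\varepsilon n+2\kappa\big(U(\bx)-3\varepsilon n\big)=\sigma-8\kappa\varepsilon n=0. \]
Therefore $f$ is monotone and $k$-submodular. It is nonnegative because $f(\bzero)=0$.

Finally, $\sigma=32\varepsilon n/k$, and $\tau\le4\varepsilon n/k\le n$ by \eqref{eq:assume}. Since $\bo\cap B=\emptyset$, we have $f(\bo)=n^2+\sigma n+(n-\tau)^2>n^2$. It follows that
\[ \max g-\frac{f(\bo)}2=\frac{n^2+\sigma n-(n-\tau)^2}2\le\frac{(\sigma+2\tau)n}2\le\frac{20\varepsilon}kn^2<\frac{20\varepsilon}kf(\bo). \]
\qed
\end{proof}

\subsection{Choice of the hidden solution}\label{sec:hidden}
Let $\bo$ consist of one uniformly random rare pair of each element, chosen independently. By \eqref{eq:rare}, condition (b) imposes at most $2\delta nk$ linear equations on $\beta_u$. This may be far more than the $n$ coordinates of $\bo$. We show that the equations can nevertheless be satisfied together with (c).

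\begin{lemma}\label{lem:null}
Let $L\subseteq\RR^P$ be a fixed linear subspace with $\dim L\le2\delta nk$. With probability at least $1-n^{-3}$, there is $\beta\in[-\varepsilon,1]^P\cap L^\perp$ such that $\sum_{v\in\bo}(1-\beta(v))\le2\varepsilon n$.
\end{lemma}
\begin{proof}
For $S\subseteq P$, define
\[ d(S)=\min\Big\{\sum_{v\in S}(1-\beta(v))\ \Big|\ \beta\in[-\varepsilon,1]^P\cap L^\perp\Big\}. \]
The feasible region is bounded and contains $0$. We have to bound $d(\bo)$.

\smallskip\noindent\emph{Step 1: duality.}
Let $\cH$ be the family of the sets $\{v\in P\mid\lambda(v)>1\}$ with $\lambda\in L$. We claim that
\begin{equation}\label{eq:dual}
d(S)\le\max_{H\in\cH}\big(2|H\cap S|-\varepsilon|H|\big)\qquad(S\subseteq P).
\end{equation}
By linear programming duality, there is $\lambda\in L$ with
\[ d(S)=\min_{\beta\in[-\varepsilon,1]^P}\Big\{\sum_{v\in S}(1-\beta(v))+\sum_{v\in P}\lambda(v)\beta(v)\Big\}. \]
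This minimization splits over the coordinates. Let $\bar\lambda(v)=\min\{(\lambda(v))_+,1\}$. For $v\in S$, the better of $\beta(v)=0$ and $\beta(v)=1$ contributes $\min\{1,\lambda(v)\}\le\bar\lambda(v)$. For $v\notin S$, the better of $\beta(v)=0$ and $\beta(v)=-\varepsilon$ contributes $-\varepsilon(\lambda(v))_+\le-\varepsilon\bar\lambda(v)$. With $H_\theta=\{v\mid\lambda(v)>\theta\}$, we get
\[ d(S)\le\sum_{v\in S}\bar\lambda(v)-\varepsilon\sum_{v\notin S}\bar\lambda(v)=\int_0^1\big((1+\varepsilon)|H_\theta\cap S|-\varepsilon|H_\theta|\big)\,\mathrm{d}\theta. \]
For $\theta>0$ we have $\lambda/\theta\in L$, and hence $H_\theta\in\cH$. This proves \eqref{eq:dual}.

\smallskip\noindent\emph{Step 2: the size of $\cH$.}
A standard argument shows that $\cH$ shatters no set $A$ with $|A|>\dim L$. Indeed, some nonzero $\mu\in L^\perp$ is supported on $A$. After a change of sign, $\sum_v\mu(v)\ge0$, and then $A^+=\{v\mid\mu(v)>0\}$ is nonempty. If some $\lambda\in L$ were greater than $1$ on $A^+$ and at most $1$ on $A\setminus A^+$, we would have
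\[ 0=\sum_v\mu(v)\lambda(v)>\sum_v\mu(v)\ge0, \]
a contradiction. Put $\ell=\log(1/\varepsilon)\ge1$. Then $\log(\mathrm{e}/(2\delta))=\log(500\mathrm{e})+\log\ell+2\ell\le14\ell$. Lemma~\ref{lem:sauer} with $N=nk$ and $r=2\delta nk$ gives
\begin{equation}\label{eq:count}
\log|\cH|\le28\ell\delta nk\le\frac{\varepsilon^2nk}{24}.
\end{equation}

\smallskip\noindent\emph{Step 3: the expectation.}
The family $\cH$ is too large for a union bound with a single $\bo$, so we treat several copies of $\bo$ together. Let $t=\lfloor\varepsilon k/6\rfloor$. Since $\varepsilon k\ge6$, we have $t\ge\varepsilon k/12$. Also $t/m\le\varepsilon/3$. For each element independently, choose a uniformly random sequence of $t$ distinct rare pairs. Let $\bo_j$ consist of the $j$-th pairs of these sequences, and let $S=\bo_1\cup\dots\cup\bo_t$. Each $\bo_j$ has the distribution of $\bo$. The $\bo_j$ are disjoint, so $d(S)\ge\sum_jd(\bo_j)$.

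Every $A\subseteq P$ satisfies $\Pr[A\subseteq S]\le(t/m)^{|A|}$. Hence, for every $H\subseteq P$,
\[ \EE\big[2^{|H\cap S|}\big]=\sum_{A\subseteq H}\Pr[A\subseteq S]\le(1+\varepsilon/3)^{|H|}\le2^{\varepsilon|H|/2}. \]
From \eqref{eq:dual}, we obtain
\[ \EE\big[2^{d(S)/2}\big]\le\sum_{H\in\cH}\EE\big[2^{|H\cap S|-\varepsilon|H|/2}\big]\le|\cH|. \]
Jensen's inequality and \eqref{eq:count} now give
\[ \EE[d(\bo)]\le\frac{\EE[d(S)]}t\le\frac{2\log|\cH|}t\le\varepsilon n. \]

\smallskip\noindent\emph{Step 4: concentration.}
Changing the label of one element changes $\sum_{v\in\bo}(1-\beta(v))$ by at most $2$ for every feasible $\beta$. So it changes $d(\bo)$ by at most $2$. By \eqref{eq:assume}, $\varepsilon^2n\ge\varepsilon k\log n\ge6\log n$. Lemma~\ref{lem:mcd} gives
\[ \Pr[d(\bo)>2\varepsilon n]\le\exp(-\varepsilon^2n/2)\le n^{-3}. \]
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:hidden}]
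For $u\in R$, let $L_u$ be spanned by the incidence vectors in $\RR^P$ of the members of $\cQ$ that contain $u$. It does not depend on $\bo$, and $\dim L_u\le2\delta nk$ by \eqref{eq:rare}. By Lemma~\ref{lem:null}, a vector $\beta_u$ satisfying (b) and (c) exists except with probability at most $n^{-3}$.

For $\bq\in\cQ$, the variable $U(\bq)$ is binomial with parameters $|\bq\cap R|$ and $1/m$. Hence
\[ \EE\big[2^{U(\bq)}\big]=(1+1/m)^{|\bq\cap R|}\le2^{3|\bq\cap R|/k}. \]
By Markov's inequality, except with probability at most $n^{-3}$,
\[ U(\bq)\le\frac3k|\bq\cap R|+3\log n=\frac3k\big(U(\bq)+W(\bq)\big)+3\log n. \]
Since $1-3/k\ge3/4$, this implies (a) for $\bq$.

The total probability of failure is at most $(nk+\delta nk^2)n^{-3}\le1/n+\delta<1$.
\qed
\end{proof}

\subsection{The number of queries}
Theorem~\ref{thm:extension} requires $k\ge6/\varepsilon$. For smaller $k$, a linear function suffices.

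\begin{lemma}\label{lem:small}
If a deterministic $\alpha$-approximation algorithm with $\alpha>0$ makes at most $T$ queries, then $T\ge1$ and $T+1\ge(1-\frac1{\alpha k})n$.
\end{lemma}
\begin{proof}
For $\lambda\in\RR^P$ with $\lambda\ge0$, the function $\bx\mapsto\lambda(\bx)$ is a valid input. If $T=0$, the output is fixed, and we may take $\lambda$ to be $0$ on its pairs and $1$ elsewhere. Hence $T\ge1$.

Run the algorithm on $\bx\mapsto|\bx|/k$, and let $\cQ$ consist of its queries and its output. The system
\[ \lambda\ge0,\qquad\sum_{i=1}^k\lambda(e,i)=1\quad(e\in V),\qquad\lambda(\bq)=|\bq|/k\quad(\bq\in\cQ) \]
defines a polytope, which contains the constant vector $1/k$. An extreme point $\lambda$ has at most $n+|\cQ|$ positive coordinates, and each element has at least one. So at least $n-|\cQ|$ elements have a coordinate equal to $1$. On the input $\lambda$, the algorithm has the same run and obtains a value at most $n/k$. Therefore $n/k\ge\alpha(n-T-1)$.
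\qed
\end{proof}

We can now prove the main theorem. In it, $\gamma$ may depend on $n$ and $k$.

\begin{theorem}\label{thm:lower}
Let $n,k\ge2$, $0<\gamma\le1/4$, and $n\ge(20k/\gamma)\log n$. Every deterministic $(\frac12+\frac\gamma k)$-approximation algorithm for nonnegative monotone $k$-submodular functions on $n$ elements makes more than
\[ \frac{\gamma^2}{10^6\log(20/\gamma)}\,nk^2 \]
queries on some input. In particular, for $n\ge80k\log n$, a deterministic $\frac k{2k-1}$-approximation needs $\Omega(nk^2)$ queries.
\end{theorem}
\begin{proof}
Let $\varepsilon=\gamma/20$, and define $\delta$ by \eqref{eq:param}. Suppose that the algorithm makes at most $T$ queries on every input. We show that $T+1>\delta nk^2$. As $T\ge1$, this gives $T>\delta nk^2/2$, which implies the stated bound.

First let $k\ge6/\varepsilon$, so that \eqref{eq:assume} holds. Suppose $T+1\le\delta nk^2$. Run the algorithm on $g$, and let $\cQ$ consist of its queries and its output $\bs$. Take $f$ and $\bo$ from Theorem~\ref{thm:extension}. Since $f=g$ on $\cQ$, the algorithm makes the same queries on $f$ and again returns $\bs$. But
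\[ f(\bs)=g(\bs)\le\max g<\Big(\frac12+\frac\gamma k\Big)f(\bo), \]
a contradiction.

For $k<6/\varepsilon$, apply Lemma~\ref{lem:small} with $\alpha k=k/2+\gamma$. If $k\ge3$, then $T+1\ge n/3$, whereas $\delta k^2<36/1000$. If $k=2$, then $T+1\ge\gamma n/(1+\gamma)\ge16\varepsilon n>4\delta n$.

The last assertion follows with $\gamma=1/4$, because $\frac k{2k-1}>\frac12+\frac1{4k}$.
\qed
\end{proof}

We note three consequences for the ratio $k/(2k-1)$, all for $n\ge80k\log n$.
\begin{enumerate}
\item Suppose that a deterministic algorithm queries only the marginal values at the vectors of its current support, as in Section~\ref{sec:oshima}. Whatever rule it uses to choose the support, on some input the average support size over the $n$ iterations is $\Omega(k)$.
\item If a randomized algorithm uses at most $r$ random bits and $T$ queries, then $2^r(T+1)=\Omega(nk^2)$, since we may try all seeds and keep the best output. Thus $\mathrm{O}(nk)$ queries require $\log k-\mathrm{O}(1)$ random bits.
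\item Take $n=\Theta(k\log k)$, and let $N=nk$. Then $\mathrm{O}(N)$ queries suffice with randomization, and $\Omega(N^{3/2}/\sqrt{\log N})$ are needed without it.
\end{enumerate}

\section{Deterministic algorithm}
In this section, we show that the order $nk^2$ in Theorem~\ref{thm:lower} is attained for every fixed $\gamma<1/4$. Algorithm~\ref{alg} keeps $w$ solutions of equal weight and never splits them. It rounds the probabilities \eqref{eq:p} for all solutions together. As in the rounding for the generalized assignment problem \cite{ST}, we sort the solutions separately for each label, and we lose less than one unit in each initial segment.

\begin{algorithm}
\caption{A deterministic algorithm with $w$ solutions}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} A nonnegative monotone $k$-submodular function $f$ and an integer $w\ge1$.
\State $\bs_a\gets\bzero$ for all $a\in[w]$.
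\For{$j=1,\dots,n$}
\State $y_{a,i}\gets\Delta_{e^{(j)},i}f(\bs_a)$ for all $a\in[w]$ and $i\in[k]$.
\State For each $a$, compute $(p_{a,i})_{i\in[k]}$ from $(y_{a,i})_{i\in[k]}$ by \eqref{eq:p}.
\State For each $i$, sort $[w]$ by nonincreasing $y_{a,i}$. Let $A_{i,r}$ be the first $r$ indices.
\State Find an integral $z\ge0$ that maximizes $\sum_{a,i}z_{a,i}y_{a,i}$ subject to
\begin{equation}\label{eq:round}
\sum_{i=1}^kz_{a,i}=1\ \ (a\in[w]),\qquad
\sum_{a\in A_{i,r}}z_{a,i}\ge\Big\lfloor\sum_{a\in A_{i,r}}p_{a,i}\Big\rfloor\ \ (i\in[k],\ r\in[w]).
\end{equation}
\State For each $a$, set $\bs_a(e^{(j)})$ to the label $i$ with $z_{a,i}=1$.
\EndFor
\State \Return a vector of largest value among $\bs_1,\dots,\bs_w$.
\end{algorithmic}
\end{algorithm}

The problem \eqref{eq:round} is a minimum cost flow problem. Make a node of supply $1$ for each $a\in[w]$. For each label $i$, make a directed path through nodes $(i,1),\dots,(i,w)$ to a common sink. If $a$ is the $r$-th index in the order for $i$, join $a$ to $(i,r)$ by an arc of cost $-y_{a,i}$, whose flow is $z_{a,i}$. The arc leaving $(i,r)$ then carries $\sum_{a\in A_{i,r}}z_{a,i}$, and we give it the integer lower bound in \eqref{eq:round}. The choice $z=p$ is a feasible fractional flow. Hence an integral optimum exists, can be found in polynomial time, and satisfies
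\begin{equation}\label{eq:gain}
\sum_{a,i}z_{a,i}y_{a,i}\ge\sum_{a,i}p_{a,i}y_{a,i}.
\end{equation}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} is a $(1-\frac1w)\frac k{2k-1}$-approximation, and it makes at most $wnk+1$ queries.
\end{theorem}
\begin{proof}
After $f(\bzero)$ is known, each iteration needs at most $wk$ new values.

Let $\bo$ be a full maximizer, and let $\bo_{>j}$ be its restriction to $e^{(j+1)},\dots,e^{(n)}$. Put $c_j=f(\bo_{>j-1})-f(\bo_{>j})\ge0$. Then $\sum_jc_j\le f(\bo)$. Let $\bs_a^{(j)}$ be $\bs_a$ after iteration $j$, and define
\[ F_j=\sum_{a=1}^wf(\bs_a^{(j)}),\qquad G_j=\sum_{a=1}^wf(\bs_a^{(j)}\cup\bo_{>j}). \]

Consider iteration $j$, and let $l=\bo(e^{(j)})$. Suppose that solution $a$ receives label $i$, and put $\br=\bs_a^{(j-1)}\cup\bo_{>j}$. Its contribution to $G_{j-1}-G_j$ is $\Delta_{e^{(j)},l}f(\br)-\Delta_{e^{(j)},i}f(\br)$. This is $0$ if $i=l$. Otherwise it is at most $\min\{y_{a,l},c_j\}$, by monotonicity and orthant submodularity. For each $\theta$, the set $\{a\mid y_{a,l}>\theta\}$ is empty or equals some $A_{l,r}$. From \eqref{eq:round}, we get
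\begin{align*}
G_{j-1}-G_j&\le\sum_a(1-z_{a,l})\min\{y_{a,l},c_j\}
=\int_0^{c_j}\sum_{a:\,y_{a,l}>\theta}(1-z_{a,l})\,\mathrm{d}\theta\\
&\le\int_0^{c_j}\Big(1+\sum_{a:\,y_{a,l}>\theta}(1-p_{a,l})\Big)\mathrm{d}\theta
\le c_j+\sum_a(1-p_{a,l})y_{a,l}.
\end{align*}
By \eqref{eq:ITY} and \eqref{eq:gain}, the last sum is at most $(1-\frac1k)(F_j-F_{j-1})$. We add these inequalities over $j$. Since $G_0=wf(\bo)$, $G_n=F_n$, and $F_0\ge0$, we obtain
\[ wf(\bo)-F_n\le f(\bo)+\Big(1-\frac1k\Big)F_n. \]
The output therefore has value at least $F_n/w\ge(1-\frac1w)\frac k{2k-1}f(\bo)$.
\qed
\end{proof}

\begin{corollary}\label{cor:tight}
Fix $0<\gamma<1/4$. For $n,k\ge2$ with $n\ge(20k/\gamma)\log n$, the deterministic query complexity of $(\frac12+\frac\gamma k)$-approximation is $\Theta(nk^2)$. The constants depend only on $\gamma$.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, take $w=\lceil k/(\frac14-\gamma)\rceil$ in Theorem~\ref{thm:upper}. The ratio is at least $\frac12+\frac1{4k}-\frac1w\ge\frac12+\frac\gamma k$.
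\qed
\end{proof}

\section{Conclusion}
We proved that, for $n\ge80k\log n$, every deterministic $\frac k{2k-1}$-approximation for monotone $k$-submodular maximization needs $\Omega(nk^2)$ queries. Hence the bound $\mathrm{O}(n^2k^2)$ of \cite{Oshima} can be improved by at most a factor of order $n$ in this range. For the ratios $1/2+\gamma/k$ with fixed $0<\gamma<1/4$ and $n\ge(20k/\gamma)\log n$, the order $nk^2$ is exact.

Algorithm~\ref{alg} loses a factor $1-1/w$, so we have not shown that $\mathrm{O}(nk^2)$ queries suffice for the ratio $k/(2k-1)$ itself. We have also not determined the best dependence on $\gamma$ as $\gamma\to0$.

Another question concerns small ground sets. Our construction hides $\bo$ only from vectors that exceed their expected agreement with it by a constant factor plus $\mathrm{O}(\log n)$, and this allowance costs order $(\log n)/n$ in the ratio. When $n$ is much smaller than $k\log k$, that cost exceeds the gap between $1/2$ and $k/(2k-1)$, and a different argument is needed.

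\end{document}
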